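# A SHORT PROOF OF THE RICH MAN'S STRATEGY THEOREM FOR SOLVENCY GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a solvency game a player chooses repeatedly among finitely many gambles, aiming to minimize the probability of ruin. Each gamble has finitely many integer payoffs with greatest common divisor 1, has positive mean, and can lose money. Berger, Kapur, Schulman and Vazirani proved that if one gamble has a strictly smaller Perron root than all the others, then every optimal strategy uses it at every sufficiently large wealth. We give a short, self-contained proof whose main step is a telescoping sum of squares. The proof also shows that when the smallest root is tied, only the tied gambles are used at large wealth. An appendix makes the threshold explicit.

## 1. Introduction

Solvency games were introduced by Berger, Kapur, Schulman and Vazirani [1] as a model of an investor who cares only about survival. The player holds an integer wealth $w$. In each round she selects an *action* from a finite list, draws an integer payoff from that action's distribution, and adds the payoff to her wealth. She is ruined if her wealth ever drops to zero or below, and she wants this to be as unlikely as possible.

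The best action can depend on the wealth. For example, write $q^B_j$ for the probability that action $B$ pays $j$, and consider

$$\text{Action A: } q^A_{-1}=\tfrac15,\quad q^A_{1}=\tfrac45 \qquad\qquad \text{Action B: } q^B_{-2}=\tfrac17,\quad q^B_{1}=\tfrac67 .$$

At wealth 1 any loss is fatal, so B is better. However, the ruin probability decays like $(1/4)^w$ under constant use of A, and only like $(1/2)^w$ under constant use of B. The numbers $1/4$ and $1/2$ are the *Perron roots* of the two actions. The main theorem of [1] implies that in this game an optimal player uses A whenever she is rich enough.

**1.1. Motivation.** This theorem gives optimal play a finite description, and the algorithms of [1] rest on it. Its original proof starts from a strategy that departs infinitely often from the action with the smallest root. A nested iteration then builds a sequence of subharmonic functions. Each stage carries a strict inequality along chains of payoffs until it covers an interval, and the resulting gain must be shown to be uniform over all stages.

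We avoid that construction by studying the optimal ruin probability $p$ directly. If $\lambda$ is the smallest Perron root, then $p(w)/\lambda^w$ is bounded and is subharmonic for a single, spatially homogeneous random walk. Summing one inequality over $w$ shows that its increments tend to zero, and the theorem follows at once.

**1.2. Related work.** The theorem is [1, Theorem 3.6], and we know of no other proof of it. The comparison with $\lambda^w$ and the maximum principle that we use both appear in [1]. That paper also shows that optimal play need not be eventually constant when the smallest root is tied. Guilmant, Luca, Mayr, Ouaknine and Worrell [3] recently showed that it need not even be eventually periodic. They quote the theorem from [1], for gains of at most 1. The standard induction in our Lemma 3.2 is also used in their Proposition 2.

The closest argument we know comes from continuous-time risk theory. Hipp and Schmidli [4] find the exponential asymptotics of the minimal ruin probability of an investing insurer, and show that the optimal investment converges as the capital grows. Klinge and Schmeck [6] prove a similar result for optimal prevention. We share their overall plan: divide the ruin probability by the right exponential, control the quotient, and pass to the limit in the optimality equation. Those papers prove that the quotient converges. Here it suffices to show that its increments tend to zero.

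The device we use for this is also classical. It is a Caccioppoli-type energy inequality (see [5] for versions on graphs), and similar second-moment arguments are familiar from proofs of the Choquet–Deny theorem [2]. Our contribution is to observe that it replaces the whole iterative construction of [1]. No result from the works cited is assumed below.

**1.3. Results.** We consider finitely many actions, each with finite support, positive drift and a possible loss. We assume that some action with the smallest Perron root has payoffs with greatest common divisor 1.

Theorem 3.5 states that, above some wealth $M$, an optimal strategy uses only actions with the smallest Perron root. When there is just one such action, this is the full statement of [1, Theorem 3.6].

Under the same assumptions, Proposition A.1 gives an explicit value of $M$ that is valid for all optimal strategies. It is not needed for the theorem.

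**1.4. Notation and terminology.** We follow [1]. An *action* $B$ is a finitely supported probability distribution $(q^B_j)_{j\in\mathbb Z}$. It has *positive drift* if $\sum_j jq^B_j>0$, and it is *irreducible* if its support has greatest common divisor 1.

Throughout, $\mathcal A$ is a finite set of actions. Each has positive drift and gives positive probability to some negative payoff. (In [1] the latter condition is implicit, since otherwise there is no Perron root.) Let $l\ge1$ be the largest loss possible under any action in $\mathcal A$.

A *strategy* is a map $\pi:\{1,2,\dots\}\to\mathcal A$, and it is *pure* if it is constant. Let $p^\pi(w)$ be the probability of eventual ruin under $\pi$ from wealth $w$, with $p^\pi(w)=1$ for $w\le0$. A strategy $\pi^*$ is *optimal* if $p^{\pi^*}\le p^\pi$ pointwise for every strategy $\pi$.

For a function $g$ on the integers, put

$$E^B_w(g)=\sum_j q^B_j\,g(w+j),\qquad E^\pi_w(g)=E^{\pi(w)}_w(g).$$

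Conditioning on the first round gives

$$p^\pi(w)=E^\pi_w(p^\pi)\qquad(w\ge1).\tag{1.1}$$

**1.5. Structure of the paper.** Section 2 defines the Perron root. Section 3 establishes the elementary properties of the optimal ruin probability and then proves the theorem. Section 4 discusses the hypotheses, and Appendix A bounds $M$.

## 2. Pure strategies

The *characteristic rational function* of an action $B$ is $q^B(z)=-1+\sum_j q^B_jz^j$. We need it only for real $z>0$.

**Lemma 2.1.** *For each $B\in\mathcal A$, the function $q^B$ has exactly one zero $\lambda_B$ in $(0,1)$, and it is positive on $(0,\lambda_B)$.*

*Proof.* Since $B$ has a negative payoff, $q^B$ is strictly convex on $(0,\infty)$ and tends to $+\infty$ as $z\downarrow0$. Since $q^B(1)=0$ and $(q^B)'(1)>0$, it is negative just to the left of 1. It therefore has a zero $\lambda_B\in(0,1)$. By strict convexity, $\lambda_B$ and 1 are its only positive zeros, and it is positive to the left of $\lambda_B$. □

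The number $\lambda_B$ is the *Perron root* of $B$. From now on, let $\lambda=\min_{B\in\mathcal A}\lambda_B$, fix an action $A$ with $\lambda_A=\lambda$, and put $e(w)=\lambda^w$. By Lemma 2.1, for every $B\in\mathcal A$,

$$E^B_w(e)=\bigl(1+q^B(\lambda)\bigr)\,e(w)\ \ge\ e(w),\quad\text{with equality exactly when }\lambda_B=\lambda.\tag{2.1}$$

## 3. Optimal strategies

We begin with two standard comparison arguments.

**Definition 3.1.** A function $g$ is *subharmonic* for a strategy $\pi$ if $g(w)\le E^\pi_w(g)$ for all $w\ge1$. It is *superharmonic* if the reverse inequality holds for all $w\ge1$.

**Lemma 3.2.** *If $g\ge0$ is superharmonic for $\pi$ and $g(w)\ge1$ for $w\le0$, then $p^\pi\le g$.*

*Proof.* Let $p_t(w)$ be the probability of ruin within $t$ rounds, with $p_t(w)=1$ for $w\le 0$. Then $p_0\le g$. If $p_t\le g$, then $p_{t+1}(w)=E^\pi_w(p_t)\le E^\pi_w(g)\le g(w)$ for $w\ge1$, so $p_{t+1}\le g$. Let $t\to\infty$. □

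**Lemma 3.3.** *Let $h$ be subharmonic for $\pi$, with $h(w)\to0$ as $w\to\infty$, and let $n\ge0$. If $h(w)\le0$ for $n-l<w\le n$, then $h(w)\le0$ for all $w>n-l$.*

*Proof.* Otherwise $h$ attains a positive maximum on $\{w>n-l\}$. Let $v$ be the smallest point at which it does. Then $v>n$, so every point reachable from $v$ in one round exceeds $n-l$. The action $\pi(v)$ moves to a point below $v$ with positive probability, so $E^\pi_v(h)<h(v)$. This contradicts subharmonicity. □

**3.1. Structure of optimal strategies.** We use just two consequences of optimality: Bellman's inequality and a two-sided Lundberg bound.

**Proposition 3.4.** *Let $\pi^*$ be optimal and let $p=p^{\pi^*}$. Then*

*(a) $p(w)\le E^B_w(p)$ for all $B\in\mathcal A$ and $w\ge1$;*

*(b) $\lambda^{w+l}\le p(w)\le\lambda^w$ for all $w>-l$.*

*Proof.* (a) Suppose that $E^B_v(p)<p(v)$. Let $\sigma$ play $B$ at $v$ and agree with $\pi^*$ elsewhere. By (1.1), $p$ is superharmonic for $\sigma$, so $p^\sigma\le p$ by Lemma 3.2. Hence $p^\sigma(v)=E^B_v(p^\sigma)\le E^B_v(p)<p(v)$, contradicting optimality.

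(b) By (2.1) and Lemma 3.2, the ruin probability of the pure strategy $A$ is at most $e$. By optimality, $p\le e$.

For the lower bound, let $h=\lambda^le-p$. By (1.1) and (2.1), $h$ is subharmonic for $\pi^*$. It tends to 0, and $h(w)=\lambda^{w+l}-1\le0$ for $-l<w\le0$. Apply Lemma 3.3 with $n=0$. □

**Theorem 3.5.** *Let $\mathcal A$ be a finite set of actions, each with positive drift and a possible loss. Suppose that an action $A$ with the smallest Perron root $\lambda$ is irreducible. For every optimal strategy $\pi^*$ there is an $M$ such that $\pi^*(w)$ has Perron root $\lambda$ for all $w>M$.*

*In particular, if $\lambda_A<\lambda_B$ for every $B\ne A$, then $\pi^*(w)=A$ for all $w>M$.*

*Proof.* Put

$$f(w)=p^{\pi^*}(w)/\lambda^w,\qquad \mu_j=q^A_j\lambda^j .$$

Since $q^A(\lambda)=0$, the $\mu_j$ form a probability distribution with the same support as $A$. Proposition 3.4, with $B=A$ in part (a), says that

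$$\lambda^l\le f(w)\le1\quad(w>-l),\qquad\qquad \sum_j\mu_j\bigl(f(w+j)-f(w)\bigr)\ge0\quad(w\ge1).\tag{3.1}$$

*Step 1: the increments of $f$ tend to zero.* Take $x=f(w)$ and $y=f(w+j)$ in the identity $(y-x)^2=y^2-x^2-2x(y-x)$, and average over $j$ with weights $\mu_j$. By (3.1), the last term contributes at most 0. Thus, for $w\ge1$,

$$\sum_j\mu_j\bigl(f(w+j)-f(w)\bigr)^2\ \le\ \sum_j\mu_j\bigl(f(w+j)^2-f(w)^2\bigr).$$

Sum over $w=1,\dots,N$. For each $j$ the right side telescopes, leaving at most $|j|$ positive terms, each at most 1. Letting $N\to\infty$ gives

$$\sum_{w\ge1}\sum_j\mu_j\bigl(f(w+j)-f(w)\bigr)^2\ \le\ \sum_j\mu_j|j|\ <\ \infty.\tag{3.2}$$

Hence

$$f(w+j)-f(w)\to0\qquad\text{as }w\to\infty\tag{3.3}$$

for every $j$ in the support of $A$. The integers $j$ satisfying (3.3) form a subgroup of $\mathbb Z$. Since $A$ is irreducible, (3.3) holds for every integer $j$.

*Step 2: conclusion.* Since $f\ge\lambda^l$, (3.3) gives $f(w+j)/f(w)\to1$ for every $j$. Suppose that $\pi^*(w)=B$ for infinitely many $w$. At each such $w$, dividing (1.1) by $p^{\pi^*}(w)$ gives

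$$1=\sum_jq^B_j\lambda^j\,\frac{f(w+j)}{f(w)}.$$

Letting $w\to\infty$ through these values, we get $q^B(\lambda)=0$, that is, $\lambda_B=\lambda$. So each of the finitely many actions with $\lambda_B\neq\lambda$ is used at only finitely many wealths. □

## 4. Discussion

The proof works because Bellman's inequality for the single action $A$ holds at every wealth, whichever action $\pi^*$ plays there. The weights $\mu_j$ therefore do not depend on $w$, and the sum telescopes. The possibly irregular pattern of $\pi^*$ never has to be examined. Irreducibility is used once, to pass from the support of $A$ to all of $\mathbb Z$, and it is not needed for the other actions.

The argument relies on optimality. It therefore does not recover the intermediate assertion of [1] that, when the smallest root is unique, $p^\pi(w)/\lambda^w\to\infty$ for every strategy $\pi$ that departs from $A$ infinitely often. Nor does it determine how an optimal strategy chooses among tied actions. For that question see [1, Theorem 3.7] and [3].

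## Appendix A. An explicit bound on $M$

Appendix B of [1] states a bound on $M$ without a detailed proof. Here we obtain one by iterating (3.2), in the manner of the decay estimates of elliptic regularity theory.

Keep the hypotheses and notation of Theorem 3.5 and its proof. Assume that some action has Perron root larger than $\lambda$, since otherwise there is nothing to bound. Choose integers $c_j$, indexed by the support of $A$, with $\sum_jc_j\,j=1$. Put

$$\gamma=\min_{B:\,\lambda_B>\lambda}q^B(\lambda),\qquad s=\sum_j\mu_j|j|,\qquad K=\sum_j|c_j|\sqrt{s/\mu_j},\qquad k=\lceil4lK^2\rceil ,$$

where the sums run over the support of $A$. Note that $0<\gamma<\lambda^{-l}$.

**Proposition A.1.** *The conclusion of Theorem 3.5 holds for every optimal strategy with*

$$M=kl\,\Bigl\lceil\log_2\frac1{\gamma\lambda^l}\Bigr\rceil .$$

*Proof.* Write $p=p^{\pi^*}$. For $n\ge0$, let $a_n$ and $b_n$ be the minimum and maximum of $f$ on $I_n=\{n-l+1,\dots,n\}$, and let $d_n=b_n-a_n$.

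The function $a_ne-p$ is subharmonic for $\pi^*$. By Proposition 3.4(a), $p-b_ne$ is subharmonic for the pure strategy $A$. Applying Lemma 3.3 to both gives

$$a_n\le f(w)\le b_n\qquad(w>n-l).\tag{A.1}$$

In particular $d_n$ is nonincreasing. Also $d_0<1$, by (3.1).

Fix $n$. By (A.1), the function $f-a_n$ takes values in $[0,d_n]$ for $w>n-l$. Repeating the derivation of (3.2) for this function, with the sum starting at $w=n+1$, gives

$$\sum_{w>n}\bigl(f(w+j)-f(w)\bigr)^2\le s\,d_n^2/\mu_j$$

for each $j$ in the support of $A$. The same bound holds with $f(w+|j|)$ in place of $f(w+j)$, because for $j<0$ this change only removes terms from the sum.

Now travel from $w$ to $w+1$ using $|c_j|$ steps of length $|j|$ for each $j$. Take the upward steps first, so that the path never goes below $w$. The triangle inequality in $\ell^2$ yields

$$\sum_{w>n}\bigl(f(w+1)-f(w)\bigr)^2\le K^2d_n^2.$$

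By Cauchy–Schwarz, $d_m^2\le l\sum_{w\in I_m}(f(w+1)-f(w))^2$ for every $m\ge0$. Sum this over the $k$ disjoint intervals $I_{n+l},I_{n+2l},\dots,I_{n+kl}$ and use monotonicity to get

$$k\,d_{n+kl}^2\le lK^2d_n^2 .$$

Hence $d_{n+kl}\le d_n/2$. Iterating from $n=0$ gives $d_M<\gamma\lambda^l$.

Finally, suppose that $w>M$ and that $B=\pi^*(w)$ has $\lambda_B>\lambda$. By (1.1) and (A.1),

$$b_M\ \ge\ f(w)=\sum_jq^B_j\lambda^jf(w+j)\ \ge\ (1+\gamma)\,a_M .$$

Thus $d_M\ge\gamma a_M\ge\gamma\lambda^l$, a contradiction. □

For fixed $A$ and $l$, this bound grows like $\log(1/\gamma)$ as $\gamma\to0$, whereas the bound stated in [1, Appendix B] grows at least like $1/\gamma$.
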